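\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\Mc{\mathcal{M}}
\def\Qc{\mathcal{Q}}
\def\Sc{\mathcal{S}}
\def\Hc{\mathcal{H}}
\def\yb{\mathbf{y}}
\def\tb{\mathbf{t}}
\def\eps{\varepsilon}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1:}}

\title{Martingale optimal transport on $d+1$ graphs:\\ a twist condition in the plane, and an obstruction\\ for analytic costs in dimension $d\ge 3$}
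\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the line, the martingale Spence--Mirrlees condition forces optimal martingale couplings onto two graphs. De March asked whether some condition on the cost can limit the conditional supports to $d+1$ points in $\R^d$. We settle this question for costs which are real analytic on $\R^d\times\R^d$, and for compactly supported marginals, the first of which is absolutely continuous. There is such a cost for which every optimizer is concentrated on $d+1$ graphs if and only if $d\le 2$.

In the plane we give a differential condition on a smooth cost, satisfied by $(x\cdot y)^2$, under which the maximizer is unique and concentrated on three graphs. For $d\ge3$ we show, with no nondegeneracy assumption, that every analytic cost has marginals in the above class and an optimizer whose conditional supports contain at least $d+2$ points.

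\medskip
\noindent{\bf Key words.} Martingale optimal transport, twist condition, uniqueness, conditional support, varieties of minimal degree.
\end{abstract}

\section{Introduction}

Martingale optimal transport maximizes the expectation of a cost $c(X,Y)$ over one-step martingales with prescribed marginals. It goes back to the work of Beiglb\"ock, Henry-Labord\`ere \& Penkner \cite{BHP} and Galichon, Henry-Labord\`ere \& Touzi \cite{GHT} on model-free price bounds.

In classical transport, a twisted cost and an absolutely continuous first marginal give a unique optimizer, carried by a graph, see Brenier \cite{Brenier} and Gangbo \& McCann \cite{GM}. A martingale has to split mass, and it takes $d+1$ points to surround a point of $\R^d$. The natural martingale version of Brenier's theorem therefore says that every optimizer is carried by $d+1$ graphs. For $d=1$ this was proved by Beiglb\"ock \& Juillet \cite{BJ} and Henry-Labord\`ere \& Touzi \cite{HT}, under the martingale Spence--Mirrlees condition $c_{xyy}>0$.

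In higher dimension, Ghoussoub, Kim \& Lim \cite{GKL} conjectured that the minimizers of the distance cost split each point into the vertices of a simplex, and proved it for discrete targets. Lim \cite{Lim1} treated radial marginals. The general conjecture was disproved by Lim \cite{Lim2} and De March \cite{DM}. The latter relates the conditional supports to the sets $\{y:c_x(x,y)=A(y)\}$, with $A$ affine, and shows that finite nondegenerate sets of this form which surround $x$ do occur. He then asks whether any criterion on the cost can limit them to $d+1$ points \cite[Section 2.3]{DM}. He gives a negative answer when $d$ is even and the quadratic forms $c_{x_iyy}(x,x)$ have no common nonzero complex root \cite[Theorems 2.18 and 2.19]{DM}. This leaves open all odd dimensions $d\ge3$ and, in every dimension $d\ge2$, all costs for which these forms have a common root.

We decide, for real analytic costs and in every dimension, whether the conditional supports of all optimizers can be so limited. The answer does not depend on the parity of $d$, and it changes between $d=2$ and $d=3$. In the plane there is a martingale twist condition. It holds for $(x\cdot y)^2$ and for two infinite-dimensional families of costs, and it gives uniqueness and three graphs for absolutely continuous first marginals. For $d\ge3$, every analytic cost on $\R^d\times\R^d$ has an optimizer with an absolutely continuous first marginal and with at least $d+2$ points in almost every conditional support.

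Neither statement can be read off the first order condition. Under our twist condition, the sets $\{c_x=A\}$ may contain whole lines, and it is a second order optimality condition which prevents optimizers from using them. In dimension $d\ge3$ we first classify the maps $c_x(x,\cdot)$ to which the construction of \cite{DM} does not apply. Apart from two degenerate types, they are affine on a family of parallel hyperplanes. We then use the third dimension to build, from a Hamilton--Jacobi equation, optimizers which spread each point over a segment and one further point.

The classification is a real analytic relative of the theorem of del Pezzo and Bertini on varieties of minimal degree, see Eisenbud \& Harris \cite{EH}, and it has the same two outcomes, scrolls and Veronese cones. Real algebraic varieties with few real intersections with linear spaces are studied by Ranestad, Seigal \& Wang \cite{RSW}. We cannot apply these results, since our graphs are not algebraic and only the intersections which surround $x$ are constrained.

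Section \ref{s:main} states the results, for the plane in Subsection \ref{ss:plane} and for $d\ge3$ in Subsections \ref{ss:high} and \ref{ss:geo}. Section \ref{s:proofs} contains the proofs.

\medskip
\noindent{\bf Notation}\quad We write $\ri$ and $\conv$ for the relative interior and the convex hull, and $B_r$ for the ball of radius $r$ centered at $0$. A set \emph{surrounds} $x$ if $x$ is in the interior of its convex hull. A property is \emph{generic} if it holds on a dense open set. On a connected manifold, a system of analytic equations either holds identically or fails generically.

For a smooth map $F:\R^d\to\R^m$ we denote
\begin{gather*}
R(y,y'):=F(y')-F(y)-DF(y)(y'-y),\\
\Qc(y):=\{\xi\cdot D^2F(y):\xi\in\R^m\},\qquad K(y):=\{w:D^2F(y)[w,\cdot]=0\}.
\end{gather*}
Thus $\Qc(y)$ is a linear space of quadratic forms, with common kernel $K(y)$. We say that $F$ is \emph{full} if $\xi\cdot F$ is affine for no $\xi\ne0$. In that case the values of $R(y,\cdot)$ span $\R^m$, for every $y$. We say that $F$ is \emph{ruled} if it is affine on every translate of some hyperplane. A zero of a map is \emph{regular} if the differential there is onto, and \emph{singular} otherwise.

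\medskip
\noindent{\bf The martingale optimal transport problem}\quad Let $\mu\preceq\nu$ be probability measures on $\R^d$ with finite first moments, in convex order. Let $\Mc(\mu,\nu)$ be the set of their couplings $\P(dx,dy)=\mu(dx)\P_x(dy)$ such that $\P_x$ has barycenter $x$, $\mu$-a.e. It is nonempty by Strassen \cite{Strassen}. The cost $c$ is continuous, and we always assume that
\begin{equation}\label{e:dom}
|c(x,y)|\le c_1(x)+c_2(y)\quad\text{for some continuous }c_1\in L^1(\mu),\ c_2\in L^1(\nu).
\end{equation}
This is automatic for compactly supported marginals. An \emph{optimizer} is a maximizer of
\begin{equation}\label{e:MOT}
\sup_{\P\in\Mc(\mu,\nu)}\P[c].
\end{equation}
Optimizers exist by compactness. They do not change if we add to $c$ a continuous function which is affine in $y$, provided that \eqref{e:dom} is preserved.

\section{Main results}\label{s:main}

\subsection{A twist condition in the plane}\label{ss:plane}

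\begin{Assumption}\label{a:twist}
We have $d=2$ and $c\in C^4(\R^2\times\R^2)$. There are an open set $O\subset\R^2$ with Lebesgue negligible complement and a $C^1$ map $\ell:O\to\R^2\setminus\{0\}$ such that the following holds for each $x\in O$.

\noindent(i) There are an affine map $A$, a function $\theta\in C^1(\R)$ with $\theta'>0$, and a matrix $M$ with $w\cdot Mw\neq0$ for all $w\ne0$, all depending on $x$, such that
\[
c_x(x,y)=A(y)+\theta\big(\ell(x)\cdot(y-x)\big)\,M(y-x),\qquad y\in\R^2.
\]
(ii) $c_{xxyy}(x,y)[\xi,\xi,w,w]>0$ for all $y$, whenever $\ell(x)\cdot w=0$ and $\xi\cdot Mw\ne0$.
\end{Assumption}

In dimension one, the analogue of (i) says that the slope of $c_x(x,\cdot)$ between $x$ and $y$ is strictly monotone in $y$, which follows from $c_{xyy}>0$, and (ii) is void.

\begin{Theorem}\label{t:plane}
Let Assumption \ref{a:twist} and \eqref{e:dom} hold, and let $\mu$ be absolutely continuous. Then \eqref{e:MOT} has a unique optimizer $\P$, and $\supp\P_x$ is affinely independent for $\mu$-a.e.\ $x$. In particular, $\P$ is concentrated on three graphs.
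\end{Theorem}

The theorem requires no irreducibility and no regularity of $\nu$. It is proved in Subsection \ref{ss:pplane}.

\begin{Example}\label{ex}
Let $v:\R^2\to\R^2$ be smooth with $w\cdot Dv\,w>0$ for all $w\neq0$, and let $f:\R\to\R$ and $\phi:\R^2\to\R$ be smooth with $f''>0$ and $D^2\phi>0$. Then
\[
c(x,y)=(v(x)\cdot y)^2\qquad\text{and}\qquad c(x,y)=f\big(\phi(x)+\nabla\phi(x)\cdot(y-x)\big)
\]
satisfy Assumption \ref{a:twist}. For the first cost, take $\ell=v$, $\theta(s)=s$ and $M=2Dv^t$. The expression in (ii) equals $(\xi\cdot Mw)^2$. For the second, take $\ell=\nabla\phi$, $\theta(s)=f'(\phi(x)+s)$ and $M=D^2\phi$. The expression in (ii) equals $2f''\,(\xi\cdot Mw)^2$. In both cases $O=\{\ell\ne0\}$ has a discrete complement. The simplest instances are $(x\cdot y)^2$ and $\exp(x\cdot y-|x|^2/2)$.
\end{Example}

There is no conflict with \cite[Theorem 2.19]{DM}, because the two forms $c_{x_iyy}(x,x)$ share the linear factor $\ell(x)$.

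\subsection{Analytic costs in higher dimension}\label{ss:high}

\begin{Definition}
A cost $c$ \emph{splits into $k$ points} if there are compactly supported $\mu\preceq\nu$, with $\mu$ absolutely continuous, and an optimizer $\P$ of \eqref{e:MOT} such that $\supp\P_x$ has at least $k$ points for $\mu$-a.e.\ $x$.
\end{Definition}

\begin{Theorem}\label{t:high}
Let $d\ge3$. Every real analytic cost $c:\R^d\times\R^d\to\R$ splits into $d+2$ points.
\end{Theorem}

The proof is completed in Subsection \ref{ss:phigh}.

\begin{Corollary}
The following assertions are equivalent.

\noindent{\rm(i)} There is a real analytic cost on $\R^d\times\R^d$ such that, for all compactly supported $\mu\preceq\nu$ with $\mu$ absolutely continuous, every optimizer is concentrated on $d+1$ graphs.

\noindent{\rm(ii)} $d\le2$.
\end{Corollary}

\begin{proof}
For $d=1$ take $(x-y)^3$ and apply \cite{BJ}. For $d=2$ take $(x\cdot y)^2$ and apply Theorem \ref{t:plane}. For $d\ge3$ apply Theorem \ref{t:high}.
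\end{proof}

\begin{Remark}
The target measure provided by Theorem \ref{t:high} may be singular, and we do not exclude that another optimizer for the same marginals lies on $d+1$ graphs. Analyticity is used throughout its proof, and we claim nothing for less regular costs when $d\ge3$. In the plane, we do not claim that Assumption \ref{a:twist} is necessary.
\end{Remark}

\subsection{Maps with few affine coincidences}\label{ss:geo}

Theorem \ref{t:high} rests on the next two results, proved in Subsections \ref{ss:pgeo} and \ref{ss:pruled}.

\begin{Theorem}\label{t:geo}
Let $d\ge3$, and let $F:\R^d\to\R^d$ be analytic and full. Assume that
\begin{equation}\tag{H}\label{H}
\text{for no affine map $A$ does $F-A$ have $d+2$ regular zeros surrounding $0$.}
\end{equation}
Then either $F$ is ruled, or $d=3$ and, for generic $y$, $K(y)$ is a line and $\Qc(y)$ consists of all the quadratic forms on $\R^3/K(y)$.
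\end{Theorem}

\begin{Proposition}\label{p:ruled}
Let $d\ge3$ and let $c$ be analytic. If $c_x(x,\cdot)$ is ruled for all $x$ in a nonempty open set, then $c$ splits into $k$ points for every $k$.
\end{Proposition}

In particular, $(x\cdot y)^2$ gives unique optimizers on three graphs in the plane, and optimizers with arbitrarily many branches in $\R^3$.

\section{Proofs of the main results}\label{s:proofs}

\subsection{Proof of the planar theorem}\label{ss:pplane}

We use the following form of the decomposition of Ghoussoub, Kim \& Lim \cite[Proposition 2.10, Theorem 2.11 and Appendix A]{GKL}. Their inequality is stated on a dense subset of $\supp\P_x$, and extends by continuity in $y$.

\begin{Lemma}[\cite{GKL}]\label{l:GKL}
Let $\P$ be an optimizer and $S(x):=\supp\P_x$. There are a Borel set $E$ with $\mu(E)=1$ and pairwise disjoint, relatively open convex sets covering $E$, called components, with the following properties. For each component $C$ and each $x\in E\cap C$, we have $x\in\ri\conv S(x)\subset C$. Moreover, there are affine functions $u(x,\cdot)$, $x\in E\cap C$, such that $W:=c-u$ satisfies
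\begin{equation}\label{e:mono}
W(x',y)\le W(x,y)\qquad\text{for all }x,x'\in E\cap C,\ y\in S(x).
\end{equation}
\end{Lemma}

The next lemma is the algebraic content of Assumption \ref{a:twist} (i). A related barycentric computation for radial costs appears in \cite[Section 3.4]{DM}.

\begin{Lemma}\label{l:alg}
Let $\theta:\R\to\R$ be continuous and strictly increasing, $\ell\in\R^k$, and $A:\R^k\to\R^k$ affine. Let $z_1,\dots,z_n$ be affinely dependent solutions of $\theta(\ell\cdot z)z=A(z)$, with $0\in\ri\conv\{z_i\}$. Then some affinely dependent subfamily lies in a level set of $z\mapsto\ell\cdot z$.
\end{Lemma}

\begin{proof}
Write $0=\sum\lambda_iz_i$ with $\lambda_i>0$ and $\sum\lambda_i=1$. Put $s_i:=\ell\cdot z_i$ and $t_i:=\theta(s_i)$. Let $\mathcal K\ne\{0\}$ be the space of $\beta\in\R^n$ with $\sum\beta_i=0$ and $\sum\beta_iz_i=0$. For such $\beta$ we have $\sum t_i\beta_iz_i=\sum\beta_iA(z_i)=0$. Hence $(\mathsf T\beta)_i:=t_i\beta_i-\lambda_i\sum_jt_j\beta_j$ defines an endomorphism of $\mathcal K$.

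For the scalar product $\sum\beta_i\beta_i'/\lambda_i$, we have $\langle\mathsf T\beta,\beta'\rangle=\sum t_i\beta_i\beta_i'/\lambda_i$. So $\mathsf T$ is symmetric and has an eigenvector $\beta$, with an eigenvalue $t=\theta(s)$ between the extreme $t_i$. Thus $(t_i-t)\beta_i=\kappa\lambda_i$ for some $\kappa$. If $\kappa\ne0$, then
\[
0=\sum\beta_i(s_i-s)=\kappa\sum\lambda_i\frac{s_i-s}{\theta(s_i)-\theta(s)}\ne0 .
\]
Hence $\kappa=0$, and $\beta$ is supported on $\{i:s_i=s\}$.
\end{proof}

We also need a standard Fubini property of planar segments, compare \cite[Appendix C]{GKL}.

\begin{Lemma}\label{l:fub}
Let a Borel set $N\subset\R^2$ be covered by pairwise disjoint, relatively open convex sets of dimension one, each meeting $N$ in a set of zero length. Then $N$ is Lebesgue negligible.
\end{Lemma}

\begin{proof}
By a countable decomposition, and up to exchanging the coordinates, it suffices to treat the segments crossing a given closed strip $\{a_0\le x_1\le a_1\}$, and the points of $N$ lying on them inside the strip. The segments are disjoint, so their heights $h_0,h_1$ above $a_0,a_1$ are nondecreasing $1$-Lipschitz functions of $\sigma:=h_0+h_1$. Extend them to Lipschitz functions on $\R$, and put $\Phi(t,\sigma):=(1-t)(a_0,h_0(\sigma))+t(a_1,h_1(\sigma))$ for $t\in[0,1]$. The union of those sections $\{\sigma=\text{const}\}$ of $\Phi^{-1}(N)$ which have zero length is a negligible Borel set. Its image under the locally Lipschitz map $\Phi$ is negligible, and contains the points under consideration.
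\end{proof}

Below, density points of arbitrary sets refer to the outer Lebesgue measure. Almost every point of a set is a density point. If $x$ is one, then for each $\xi$ the set contains points $x+\rho\xi+o(\rho)$ with $\rho\downarrow0$.

\begin{proof}[Proof of Theorem \ref{t:plane}]
Let $\P$ be an optimizer. We use Lemma \ref{l:GKL}, with $E\subset O$.

\step{1} \emph{Almost every two-dimensional $S(x)$ is affinely independent.} There are countably many open components. So it is enough to consider the set $E'$ of those $x\in E\cap C\cap B_r$ for which $\conv(S(x)\cap B_r)$ contains a given nondegenerate triangle.

Let $y$ be a vertex of this triangle. For $x\in E'$ write $y=\sum\lambda_jy_j$, a convex combination of points $y_j\in S(x)\cap B_r$. By \eqref{e:mono},
\[
u(x',y)\ge u(x,y)+\sum\lambda_j\big(c(x',y_j)-c(x,y_j)\big),\qquad x'\in E',
\]
with equality at $x'=x$. The supremum of the right-hand sides over $x\in E'$ is a semiconvex extension of $u(\cdot,y)$ to $B_r$. Doing this for the three vertices extends $u$ to $B_r\times\R^2$, as an affine function of $y$. By Alexandrov's theorem \cite[Theorem 14.25]{Villani}, at almost every $x$ the function $u$ has a second order expansion in $x$, and its gradient has the corresponding first order expansion.

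Let $E''$ be the set of such points of $E'$ which are density points of $E'$. For $x\in E''$, \eqref{e:mono} gives
\begin{equation}\label{e:foc}
W_x(x,y)=0\quad\text{and}\quad H(y):=-W_{xx}(x,y)\ge0,\qquad y\in S(x).
\end{equation}
Fix $x\in E''$ which is a density point of $\{x'\in E'':S(x')\cap U\neq\emptyset\}$ for every rational open ball $U$ meeting $S(x)$. Almost every point of $E''$ has this property. Suppose that $S(x)$ is affinely dependent.

Put $z:=y-x$ and $\ell:=\ell(x)$. By Assumption \ref{a:twist} (i), $W_x(x,y)=MG(z)$, where $G(z)-\theta(\ell\cdot z)z$ is affine. Lemma \ref{l:alg} provides three distinct points $y_1,y_2,y_3\in S(x)$ on a line $\{\ell\cdot z=s\}$, with $y_2$ in the middle. The map $G$ is affine on this line, so it vanishes on it. Therefore, for some vector $p$,
\[
G(z)=(\ell\cdot z-s)\big(k(z)z-p\big),\qquad k(z):=\frac{\theta(\ell\cdot z)-\theta(s)}{\ell\cdot z-s}>0,
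\]
where $k$ is extended by continuity. As $S(x)$ surrounds $x$, there is a zero $z'$ of $G$ with $\ell\cdot z'\ne0$ and $s\,\ell\cdot z'\le0$. Then $p=k(z')z'$. Put $z_2:=y_2-x$ and $v:=k(z_2)z_2-p$. We have $\ell\cdot v=k(z_2)s-k(z')\,\ell\cdot z'\ne0$.

Choose $\xi\ne0$ orthogonal to $Mv$. Then $\xi\cdot Mw\ne0$, where $w$ spans $\ell^\perp$. By Assumption \ref{a:twist} (ii), $y\mapsto H(y)[\xi,\xi]$ is strictly concave along the line. It is nonnegative at $y_1$ and $y_3$, so $H(y_2)[\xi,\xi]>0$.

On the other hand, there are $x^n=x+\rho_n\xi+o(\rho_n)$ in $E''$ and $y^n\in S(x^n)$ with $\rho_n\downarrow0$ and $y^n\to y_2$. By \eqref{e:foc},
\[
0=W_x(x^n,y^n)=W_x(x,y^n)-\rho_nH(y_2)\xi+o(\rho_n).
\]
But $W_x(x,y^n)$ is a scalar multiple of a vector tending to $Mv\neq0$. Hence $H(y_2)\xi\in\R Mv$, and $H(y_2)[\xi,\xi]=0$. This is a contradiction.

\step{2} \emph{Almost every one-dimensional $S(x)$ with at least three points lies in $x+\ell(x)^\perp$.} We follow the first order argument of \cite{GKL,DM}. Fix a component $C$. Let $Y_r:=B_r\cap\bigcup_{x\in E\cap C}S(x)$, for integer $r$, and $\psi:=\sup_{x\in E\cap C}W(x,\cdot)$. On $Y_r$, the function $\psi$ is finite and bounded below. Define
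\[
U_r(x,y):=\sup\Big\{\sum\lambda_j\big(c(x,y_j)-\psi(y_j)\big):\ y=\sum\lambda_jy_j,\ y_j\in Y_r\Big\},
\]
the supremum being over convex combinations. This function is finite and concave in $y\in\conv Y_r$, and locally Lipschitz in $x$, uniformly in $y$. So $\varphi_r(x):=U_r(x,x)$ is locally Lipschitz on $\ri\conv Y_r$.

Let $S(x)$ be one-dimensional, with direction $w$. Let $y_1,y_2,y_3\in S(x)\cap B_r$ be distinct, with $x$ in the relative interior of their hull, and assume that $\varphi_r$ is differentiable at $x$ along $w$. Take any positive weights $\lambda_j$ with barycenter $x$, and extend them to weights $\lambda_j(t)$, affine in $t$, with barycenter $x+tw$. For small $t$,
\[
\varphi_r(x+tw)\ge\sum\lambda_j(t)\big(c(x+tw,y_j)-\psi(y_j)\big),
\]
with equality at $t=0$ by \eqref{e:mono}. Differentiating, we obtain
\[
\partial_w\varphi_r(x)=\sum\lambda_j\,w\cdot c_x(x,y_j)+w\cdot u_y(x,x).
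\]
The sum is thus independent of the weights, so $w\cdot c_x(x,\cdot)$ agrees with an affine function at the three points. Since $w\cdot Mw\ne0$, Lemma \ref{l:alg} with $k=1$ gives $\ell(x)\cdot w=0$.

By Rademacher's theorem, the Borel set of points where the claim fails has zero area in each open component, and zero length in each one-dimensional component. Lemma \ref{l:fub} concludes the step.

\step{3} \emph{The set of $x\in E$ with $S(x)\subset x+\ell(x)^\perp$ and $S(x)\ne\{x\}$ is negligible.} Let $E_\delta$ be the set of such points for which $S(x)\cap B_{1/\delta}$ contains a point at distance at least $\delta$ on each side of $x$. We call the segment between two such points the chord of $x$. Suppose that some $x\in E_\delta$ is a density point of $E_\delta$.

Put $w_\alpha:=(\cos\alpha,\sin\alpha)$, and choose a $C^1$ angle $\vartheta$ near $x$ with $w_{\vartheta(x')}\perp\ell(x')$. Let $w:=w_{\vartheta(x)}$ and $g(x',y,\alpha):=c_{yy}(x',y)[w_\alpha,w_\alpha]$. Assumption \ref{a:twist} gives
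\[
g_x(x',y,\vartheta(x'))=0\qquad\text{and}\qquad g_{xx}(x,y,\vartheta(x))[w,w]>0 .
\]
Differentiating the first relation in $x'$ along $w$ shows that $\partial_w\vartheta(x)\neq0$.

Take $x'=x+\rho w+o(\rho)$ in $E_\delta$, with $\rho$ small. By Taylor's formula at $x$ and at $x'$, we have for all $y\in B_{1/\delta}$
\[
g(x',y,\vartheta(x))>g(x,y,\vartheta(x))\qquad\text{and}\qquad g(x,y,\vartheta(x'))>g(x',y,\vartheta(x')).
\]
The two chords make an angle of order $\rho$, and $x'$ is at distance $o(\rho)$ from the chord of $x$. So they cross at a point $m$ interior to both, and $x,x'$ belong to the same component. The function $W(x',\cdot)-W(x,\cdot)$ is strictly convex on the chord of $x$ and nonpositive at its ends, hence negative at $m$. It is strictly concave on the chord of $x'$ and nonnegative at its ends, hence positive at $m$. This contradiction shows that $E_\delta$ is negligible.

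\step{4} By Steps 1--3, every optimizer has affinely independent conditional supports. Apply this to the average of two optimizers $\P$ and $\P'$. For $\mu$-a.e.\ $x$, the measures $\P_x$ and $\P_x'$ are carried by one affinely independent set and have the same barycenter. Hence they are equal.
\end{proof}

\subsection{Construction of optimal couplings}

\begin{Lemma}\label{l:verif}
Let $X$ be a closed ball, and let $W=c-u$, where $u$ is continuous on $X\times\R^d$ and affine in $y$. Let $T_1,\dots,T_k:X\to\R^d$ be continuous, with pairwise distinct values at each point. Assume that
\[
x\in\ri\conv\{T_j(x)\}\quad\text{and}\quad W(x',T_j(x))\le W(x,T_j(x))\qquad\text{for all }x,x'\in X\text{ and all }j.
\]
Then $c$ splits into $k$ points.
\end{Lemma}

\begin{proof}
Let $\mu$ be uniform on $X$. Let $\P_x$ charge every $T_j(x)$ and have barycenter $x$. For instance, the weights of maximal entropy are positive and Borel in $x$. With $\psi:=\max_{x\in X}W(x,\cdot)$, we have $c\le u+\psi$, with equality $\P$-a.s. The integral of $u+\psi$ is the same for all martingale couplings with the marginals of $\P$.
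\end{proof}

When $\tau$ is the identity, the next lemma is the construction of De March \cite[Theorem 2.2 (ii)]{DM}.

\begin{Lemma}\label{l:reg}
Let $c(x,y)=\tilde c(\tau(x),y)$ for $x$ near $x_0$, where $\tilde c$ and $\tau$ are smooth, $\tau$ takes values in $\R^m$, and $\tau(x_0)=0$. If $\tilde c_\tau(0,\cdot)-A$ has $k$ regular zeros surrounding $x_0$ for some affine map $A$, then $c$ splits into $k$ points.
\end{Lemma}

\begin{proof}
Put $W:=\tilde c(\tau,y)-\tau\cdot A(y)-\Lambda|\tau|^2$. For large $\Lambda$, this function is concave in $\tau$ near $0$, for all $y$ near the given zeros. By the implicit function theorem, each of these zeros extends to a continuous solution $T_j(\tau)$ of $W_\tau(\tau,T_j(\tau))=0$. Apply Lemma \ref{l:verif} on a small ball around $x_0$.
\end{proof}

\begin{Lemma}\label{l:deg}
An analytic cost $c$ splits into $k$ points for every $k$ in each of the following cases.

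\noindent{\rm(i)} There is a line $L$ on which $c_x(x,\cdot)$ is affine for all $x$ in a nonempty open set.

\noindent{\rm(ii)} The map $c_x(x,\cdot)$ is full for no $x$.

\noindent If {\rm(ii)} does not hold, then $c_x(x,\cdot)$ is full for generic $x$.
\end{Lemma}

\begin{proof}
(i) By analyticity, $c(x,\cdot)-c(0,\cdot)$ is affine on $L$ for all $x$. Choose $k\ge2$ points of $L$, and $d-1$ further points which together with $L$ affinely span $\R^d$. Let $u(x,\cdot)$ be the affine function equal to $c(x,\cdot)-c(0,\cdot)$ at all these points. There, $W$ does not depend on $x$. Apply Lemma \ref{l:verif} with constant maps, on a ball inside their convex hull.

(ii) We may assume that $c(x,0)=0$ and $c_y(x,0)=0$. Then $c_x(x,\cdot)$ is full if and only if its values span $\R^d$, which proves the last assertion. In case (ii), let $m<d$ be the maximal dimension of this span. If $m=0$, then (i) applies. Otherwise, choose $x_0$ and $y^1,\dots,y^m$ with independent vectors $c_x(x_0,y^i)$, and put $\tau:=(c(\cdot,y^i)-c(x_0,y^i))_{i\le m}$. This is a submersion near $x_0$. By maximality of $m$, we have $c=\tilde c(\tau(x),y)$ there, and $F:=\tilde c_\tau(0,\cdot)$ is full.

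Let $A$ be the affine map which agrees with $F$ at affinely independent points $y_0,\dots,y_d$. Then
\begin{equation}\label{e:R}
D(F-A)(y_i)\,(y_j-y_i)=-R(y_i,y_j).
\end{equation}
As $F$ is full, all the $y_i$ are regular zeros of $F-A$ for a generic choice of these points. We take them to surround $x_0$. Near $y_0$, the regular zeros form a manifold of dimension $d-m\ge1$. So Lemma \ref{l:reg} applies for every $k$.
\end{proof}

\begin{Lemma}\label{l:slice}
Let $d>3$, and put $c^p(x,y):=c((x,p),(y,p))$ for $x,y\in\R^3$ and $p\in\R^{d-3}$. If $c^p$ splits into $k$ points for all $p$ in a nonempty open set, then so does $c$.
\end{Lemma}

\begin{proof}
Consider the pairs $(p,\P')$, where $\P'$ is a martingale law on $\overline B_r\times\overline B_r$ which is optimal for $c^p$ given its marginals, has an absolutely continuous first marginal, and has at least $k$ points in almost every conditional support. They form a Borel set, since the value \eqref{e:MOT} is upper semicontinuous in $p$ and the marginals, and the other two conditions are Borel. For some integer $r$, the projection of this set contains a bounded Borel set of positive measure. On the latter, the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kechris} provides a measurable choice $p\mapsto\P^p$.

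Place $\P^p$ on the slice at height $p$, and average with respect to the Lebesgue measure in $p$. The resulting martingale law $\P$ has an absolutely continuous first marginal. Under any martingale coupling of the marginals of $\P$, the last $d-3$ coordinates have the same law at both times, so they do not move. Such a coupling is therefore an average of martingale couplings of the marginals of the $\P^p$. Hence $\P$ is optimal.
\end{proof}

\subsection{Proof of the classification}\label{ss:pgeo}

In this subsection $F:\R^d\to\R^d$ is analytic and full, with $d\ge2$. Subtracting an affine map, we assume that $F(0)=0$ and $DF(0)=0$. We start with two classical facts.

\begin{Lemma}\label{l:class}
{\rm(i)} If $\dim\Qc(y)\le1$ for all $y$, then every form in every $\Qc(y)$ has rank at most one.

\noindent{\rm(ii)} If $\dim K$ is constant near $y$, then $F$ is affine on $y+K(y)$.
\end{Lemma}

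\begin{proof}
(i) Otherwise $D^2F=a\,q$ on some open set, with a unit vector field $a$ and forms $q$ of rank at least two. Projecting the symmetry of $D^3F$ on $a^\perp$ gives $q_{jk}\,\partial_ia=q_{ik}\,\partial_ja$. In a basis which diagonalizes $q$ at a given point, choose for each $i$ some $j=k\ne i$ with $q_{jj}\neq0$. We get $\partial_ia=0$. So $a$ is locally constant, and $F$ is not full.

(ii) Let $w,w'$ be vector fields in $K$. For any $\eta$, we have $D^3F[w,\eta,\cdot]=-D^2F[\partial_\eta w,\cdot]$. Evaluating at $w'$ gives $D^3F[w,w',\cdot]=0$. Taking $\eta=w'$ then gives $\partial_{w'}w\in K$. Thus $K$ is integrable with flat leaves, on which $F$ is affine.
\end{proof}

Let $\Sc$ be the set of configurations $\yb=(y_1,\dots,y_d)$ in which $y_1,\dots,y_{d-1}$ are linearly independent and $y_d=-\sum_{i<d}\lambda_iy_i$, with $\sum\lambda_i>-1$. This is a connected analytic manifold. The points $y_i$ form an affine basis of the hyperplane $P:=\ker\omega$, where $\omega:=\det(y_1,\dots,y_{d-1},\cdot)$. Let $\Sc_+$ be the open subset where all $\lambda_i>0$, so that $0\in\ri\conv\{y_i\}$. Let $\Sc_0$ be the subset where $y_d=0$. It is connected and lies in the closure of $\Sc_+$.

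Let $\xi_i$ be the cross product of the $d-1$ vectors $R(y_i,y_j)$, $j\neq i$. We introduce the quadratic and linear forms
\[
q_i:=\xi_i\cdot D^2F(y_i),\qquad l_{ij}:=\xi_j\cdot\big(DF(y_j)-DF(y_i)\big),\quad i\ne j .
\]
All these objects are analytic on $\Sc$. Permutations of the points preserve $\Sc_+$, and permute these objects up to nonzero factors. So an analytic relation between their directions which holds identically for one choice of distinct indices holds for all choices. We refer to this as \emph{symmetry}.

\begin{Lemma}\label{l:gen}
For generic $\yb\in\Sc$, all the $\xi_i$ and $l_{ij}$ are nonzero. Also, $l_{1d}\ne0$ generically on $\Sc_0$.
\end{Lemma}

\begin{proof}
By symmetry, the last assertion is enough. On $\Sc_0$, the vector $\xi_d$ is the cross product of $F(y_1),\dots,F(y_{d-1})$, and $l_{1d}=-\xi_d\cdot DF(y_1)$. The values of $F$ span $\R^d$. Hence, for fixed $y_1$ with $F(y_1)\ne0$, the vectors $\xi_d$ span $F(y_1)^\perp$. If $l_{1d}$ vanished on $\Sc_0$, the range of $DF(y)$ would lie in $\R F(y)$ wherever $F(y)\neq0$. Then $F$ would have a locally constant direction, and would not be full.
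\end{proof}

Fix $\yb$ with all $\xi_i\neq0$. An \emph{interpolant} is an affine map $A$ equal to $F$ at $y_1,\dots,y_d$. The interpolants form an affine space $\{A_0+b\,\omega:b\in\R^d\}$. By \eqref{e:R}, $D(F-A)(y_i)$ maps $P$ isomorphically onto $\xi_i^\perp$, in a way that does not depend on $A$. This has three consequences.
\begin{itemize}
\item[(a)] The interpolants for which $y_i$ is a singular zero of $F-A$ form a hyperplane $\Delta_i$, whose normal in the variable $b$ is $\xi_i$.
\item[(b)] For $A\in\Delta_i$, the kernel of $D(F-A)(y_i)$ is spanned by a vector $\eta$ with $\omega(\eta)=1$. The map $\eta\mapsto A$ is an affine bijection from $\{\omega=1\}$ onto $\Delta_i$, and $A\in\Delta_j$ if and only if $l_{ij}(\eta)=0$.
\item[(c)] We have $l_{ij}=-\xi_j\cdot D(F-A)(y_i)$ on $P$. So $l_{ij}$ vanishes on $P$ if and only if $\xi_i$ and $\xi_j$ are parallel.
\end{itemize}
In the situation (b), we call $y_i$ a \emph{fold} if $q_i[\eta,\eta]\ne0$. Finally, for $\yb\in\Sc_+$, $\omega(\eta)\ne0$ and small $\eps>0$,
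\begin{equation}\label{e:surr}
\text{any points }\ y_1\pm\eps\eta+O(\eps^2),\ \ y_j+O(\eps^2),\ 2\le j\le d,\ \text{ surround }0.
\end{equation}
Indeed, under the linear map which fixes $P$ and multiplies $\eta$ by $1/\eps$, they converge to $y_1\pm\eta,y_2,\dots,y_d$.

\begin{Lemma}\label{l:fold}
Assume \eqref{H}. Let $\yb\in\Sc_+$ have all $\xi_i\ne0$, and let $A$ be an interpolant for which each $y_i$ is regular or a fold. Then at most one of them is a fold.
\end{Lemma}

\begin{proof}
Let $\eta_i$ be the kernel vector at a fold $y_i$. Choose an affine map $B$ with $B(y_i)=\frac12D^2F(y_i)[\eta_i,\eta_i]$ at each fold. Substitute $y=y_i+\eps t\eta_i+\eps^2p$, with $p\in P$, in the equation $F=A+\eps^2B$, and divide by $\eps^2$. At $\eps=0$ we obtain
\[
D(F-A)(y_i)\,p+(t^2-1)B(y_i)=0,
\]
which has the regular solutions $(t,p)=(\pm1,0)$. So each fold gives two regular zeros $y_i\pm\eps\eta_i+O(\eps^2)$, whose midpoint is $y_i+O(\eps^2)$. The regular $y_j$ move by $O(\eps^2)$. With two folds, we get at least $d+2$ regular zeros, and they surround $0$ by \eqref{e:surr}.
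\end{proof}

\begin{Lemma}\label{l:line}
Assume \eqref{H}. Let $\yb\in\Sc_+$ have all $\xi_i\ne0$, and let $\eta$ satisfy
\[
q_1[\eta,\eta]=0,\qquad q_1[\eta,\cdot]\ne0,\qquad \omega(\eta)\prod_{j\ge2}l_{1j}(\eta)\ne0 .
\]
Then $F$ is affine on the line $y_1+\R\eta$.
\end{Lemma}

\begin{proof}
Normalize $\omega(\eta)=1$, and let $A^0\in\Delta_1$ correspond to $\eta$. By (b), $y_2,\dots,y_d$ are regular zeros of $G:=F-A^0$. For small $t$ and any affine map $A$ near $A^0$, the implicit function theorem gives analytic $y(t,A)\in y_1+t\eta+P$ and $f(t,A)\in\R$ with
\[
(F-A)\big(y(t,A)\big)=f(t,A)\,\xi_1 .
\]
Simple zeros of $f(\cdot,A)$ give regular zeros of $F-A$. Write $y(t):=y(t,A^0)$ and $f(t):=f(t,A^0)$. Let $\zeta(t)$ be orthogonal to $DG(y(t))P$, with $\zeta(t)\cdot\xi_1=1$. Differentiating in $t$, and in $A$ along an affine map $B$, we get
\[
\zeta(t)\cdot DG(y(t))=f'(t)\,\omega,\qquad \partial_Af(t,A^0)B=-\zeta(t)\cdot B(y(t)).
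\]
We have $f(0)=f'(0)=0$ and $y'(0)=\eta$. The derivative of the first identity at $0$ is
\[
\zeta'(0)\cdot DG(y_1)+|\xi_1|^{-2}q_1[\eta,\cdot]=f''(0)\,\omega .
\]
Evaluating at $\eta$ gives $f''(0)=0$, and then $\zeta'(0)\ne0$.

Let $\mathcal Z$ be the span of the components of $\zeta(\cdot)$. It contains functions vanishing at $0$ to order exactly $0$ and exactly $1$, because $\zeta'(0)\perp\zeta(0)$. Let $\mathcal Y$ be the span of $1$ and the components of $y(\cdot)$. It contains $1$ and $t$. The range of $B\mapsto\partial_Af(\cdot,A^0)B$ is the span $\mathcal{ZY}$ of the products, so it contains functions of orders $0$, $1$ and $2$.

For $\tb=(t_1,t_2,t_3)$, let $J(\tb,A):=(f[t_1],f[t_1,t_2],f[t_1,t_2,t_3])$ collect the divided differences of $f(\cdot,A)$. This map is analytic, $J(0,A^0)=0$, and $\partial_AJ(0,A^0)$ is onto. Choose affine coordinates $A=(a,p)$ centered at $A^0$, with $a\in\R^3$ and $\partial_aJ$ invertible. The equation $J=0$ then has an analytic solution $A(\tb,p)=(a(\tb,p),p)$ on a small cube. It is symmetric in $\tb$, and $f(t_i,A(\tb,p))=0$ for each $i$.

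For $\tb=(-\eps,0,\eps)$ we have $J(\tb,A^0)=O(\eps^2)$, hence $A(\tb,0)=A^0+O(\eps^2)$. By \eqref{e:surr}, the three corresponding zeros and the $d-1$ regular zeros near $y_2,\dots,y_d$ surround $0$. This remains true on an open set of $(\tb,p)$. On that set, \eqref{H} forces $\prod_i\partial_tf(t_i,A(\tb,p))=0$. So one factor vanishes identically, and then all three do, as $A(\tb,p)$ is symmetric in $\tb$.

Differentiating $f(t_j,A(\tb,p))=0$ in $t_i$ now gives $\partial_af(t_j,A(\tb,p))\,\partial_{t_i}a=0$ for all $i,j$. When the $t_j$ are distinct, this means that $\partial_aJ\,\partial_{t_i}a=0$. So $A(\tb,p)$ does not depend on $\tb$, and $f(\cdot,A(0,p))$ vanishes identically for every $p$. Differentiating in $p$, we conclude that $\dim\mathcal{ZY}\le3$.

If $\mathcal Y$ contained a nonzero function of order $k\ge2$, then $\mathcal{ZY}$ would contain functions of orders $0$, $1$, $k$ and $k+1$. Hence $\mathcal Y=\spn(1,t)$. Thus $y(t)=y_1+t\eta$, and $F=A^0$ on this line.
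\end{proof}

\begin{proof}[Proof of Theorem \ref{t:geo}]
Let $\Hc$ be the family of affine hyperplanes on which $F$ is affine. Their union is closed.

\step{1} \emph{If this union has an interior point, then $F$ is ruled.} In this case $\Hc$ is uncountable. At a point $y$ lying on two members of $\Hc$, the space $\Qc(y)$ is zero or is spanned by one form of rank two. All such points are zeros of one nonzero analytic function $\Phi$. Indeed, if $\dim\Qc\ge2$ somewhere, we take a suitable minor. Otherwise we take $|D^2F|^2$, by Lemma \ref{l:class} (i).

A nonzero analytic function vanishes on at most countably many hyperplanes. So there is $H\in\Hc$ on which $\Phi$ is not identically zero, and the other members of $\Hc$ cut only countably many flats on $H$. Each such flat lies in only countably many members, because $R(y,\cdot)$ vanishes on every member through $y$. Hence uncountably many members are parallel to $H$. For $w$ parallel to $H$, the map $D^2F[w,w]$ vanishes on all of them, and therefore everywhere.

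\medskip
From now on we assume that the union is nowhere dense. By Lemma \ref{l:class}, it follows that
\begin{equation}\label{e:dim2}
\dim\Qc(y)\ge2\quad\text{for generic }y.
\end{equation}
Since $\yb\mapsto y_1$ is an open map, for generic $\yb\in\Sc_+$ the point $y_1$ satisfies \eqref{e:dim2} and lies on no member of $\Hc$.

\step{2} \emph{For generic $\yb\in\Sc_+$, if $q_1$ is indefinite, then it is proportional to a product of two of the forms $\omega,l_{12},\dots,l_{1d}$.} Suppose that $q_1$ has rank at least three. Its null cone is then irreducible, and the vectors $\eta$ of Lemma \ref{l:line} are Zariski dense in it. Every form in $\Qc(y_1)$ vanishes at these vectors, so it is a multiple of $q_1$. This contradicts \eqref{e:dim2}.

So $q_1=mm'$ with independent linear forms. If $m$ were proportional to none of the listed forms, Lemma \ref{l:line} would apply to generic $\eta\in\ker m$. Then $R(y_1,\cdot)$ would vanish on $y_1+\ker m$, which would belong to $\Hc$. The same holds for $m'$.

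\step{3} \emph{Generically, the $\xi_i$ are pairwise nonparallel.} Otherwise, by symmetry, they are always parallel, and by (c) all the $l_{1j}$ are multiples of $\omega$. Moreover $\xi_d\cdot R(y_1,y_d)=0$ identically. On $\Sc_0$ this reads $\xi_d\cdot DF(y_1)y_1=0$. As in Lemma \ref{l:gen}, we deduce that $DF(y)y=\kappa(y)F(y)$ where $F(y)\neq0$, for an analytic function $\kappa$. Generically $\kappa\ne1$, since $F$ is not positively homogeneous of degree one. Differentiating this relation gives, on $\Sc_0$,
\[
\xi_d\cdot D^2F(y_1)[y_1,\cdot]=\big(1-\kappa(y_1)\big)\,l_{1d}.
\]
By Lemma \ref{l:gen}, the right-hand side is generically nonzero on $\Sc_0$, and it vanishes at $y_1$. So the form $\xi_d\cdot D^2F(y_1)$ has a null vector outside its kernel, and is indefinite. This persists on an open subset of $\Sc_+$. There $q_1$ is generically indefinite, while Step 2 makes it a multiple of $\omega^2$. This is a contradiction.

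\step{4} \emph{Generically, $l_{ij}$ divides $q_i$ for all $i\neq j$.} Otherwise, by symmetry, there is $\yb\in\Sc_+$ as in Step 3 for which no $l_{ij}$ divides $q_i$. By (a), the $\Delta_i$ are pairwise nonparallel. Take $A$ generic in $\Delta_1\cap\Delta_2$. Each $\Delta_j$ containing $A$ contains $\Delta_1\cap\Delta_2$, so that $\Delta_1\cap\Delta_2=\Delta_j\cap\Delta_k$ for some $k\in\{1,2\}\setminus\{j\}$. By (b), the kernel vector at $y_j$ is then a generic point of $\{\omega=1,\ l_{jk}=0\}$. The form $q_j$ does not vanish identically on this set. So every singular $y_j$ is a fold, which contradicts Lemma \ref{l:fold}.

\step{5} \emph{We have $d=3$, and generically $l_{12},l_{13}$ are independent and $q_1$ is a nonzero multiple of $l_{12}l_{13}$.} Fix a generic $\yb\in\Sc_+$. For $j\ge2$, the function $\xi_1\cdot R(y_1,\cdot)$ vanishes at $y_j$ with differential $-l_{j1}$, which is nonzero on $P$ by (c) and Step 3. Take any $(y,\xi)$ near $(y_1,\xi_1)$, and any hyperplane $P'$ near $P$ containing $0$ and $y$. Then $\xi\cdot R(y,\cdot)$ has zeros in $P'$ near $y_2,\dots,y_d$. Together with $y$, they form a configuration in $\Sc_+$ for which the vector $\xi_1$ is parallel to $\xi$. In short,
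\begin{equation}\label{e:free}
\text{$y_1$, the direction of $\xi_1$, and $P\ni y_1$ can be varied independently.}
\end{equation}
By Step 4, \eqref{e:free} and analyticity, all the forms in all the spaces $\Qc(y)$ have rank at most two. They do not all have rank at most one, by \eqref{e:dim2}. So $q_1$ generically has rank two. It has a real linear factor, so it is indefinite.

As $d\ge3$, infinitely many hyperplanes $P$ are allowed in \eqref{e:free} for one and the same $q_1$. So generically $\omega$ does not divide $q_1$. By Step 2, two of the forms $l_{1j}$ are independent. By symmetry they are all pairwise independent. As they all divide $q_1$, we get $d=3$.

\step{6} \emph{Conclusion.} Generically, the line $\ker q_1$ is not contained in $P$. Otherwise \eqref{e:free} would give $\ker q_1=\R y_1$, and then $D^2F(y)[y,\cdot]=0$ identically, that is, $F=0$. By symmetry, $l_{31}$ and $l_{32}$ are generically independent on $P$.

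Fix a generic $\yb$, and move $y_3$ in $P$ along the curve $\{\xi_2\cdot R(y_2,\cdot)=0\}$, whose conormal is $l_{32}$. The directions of $\xi_2$ and $l_{12}$ do not change. The function $\xi_1\cdot R(y_1,\cdot)$, with differential $-l_{31}$, does not remain zero. So the direction of $\xi_1$ changes within the plane $R(y_1,y_2)^\perp$. By Step 4, $l_{12}$ divides $\xi\cdot D^2F(y_1)$ for all $\xi$ in this plane. Likewise, $l_{13}$ divides it for all $\xi\in R(y_1,y_3)^\perp$. These two planes meet in $\R\xi_1$ and span $\R^3$. Hence, for some linear forms $m,m'$,
\[
\Qc(y_1)=\spn(l_{12}l_{13},\ l_{12}m,\ l_{13}m').
\]
Generically, neither $l_{12}$ nor $l_{13}$ divides all of $\Qc(y_1)$. Otherwise both would, by symmetry, which contradicts \eqref{e:dim2}.

Suppose that $m\notin\spn(l_{12},l_{13})$, and write $m'=m_1l_{12}+m_2l_{13}+m_3m$. In the coordinates $(l_{12},l_{13},m)$, the form $(a-m_1)l_{12}l_{13}+l_{12}m+l_{13}m'$ has determinant $(am_3-m_2)/4$. This vanishes for all $a$, so $m_2=m_3=0$ and $l_{12}$ divides all of $\Qc(y_1)$, which is excluded. Thus $m$, and likewise $m'$, belongs to $\spn(l_{12},l_{13})$. Since neither form is a common factor, $\Qc(y_1)=\spn(l_{12}^2,l_{12}l_{13},l_{13}^2)$. This holds for $y_1$ in a dense open set.
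\end{proof}

\subsection{Optimizers for ruled costs}\label{ss:pruled}

\begin{proof}[Proof of Proposition \ref{p:ruled}]
The assumption passes to the costs $c^p$ of Lemma \ref{l:slice}, for $p$ in an open set. So we may take $d=3$.

\step{1} \emph{Normal form.} By Lemma \ref{l:deg} (ii), we may assume that $c_x(x,\cdot)$ is full and ruled for all $x$ in an open set. The direction $\ell(x)^\perp$ of the ruling planes is unique by Lemma \ref{l:class} (i), hence continuous. After shrinking the open set, the unit vector $\ell(x)$ is a continuous linear factor of an analytic family of nonzero quadratic forms of constant rank, so it is analytic. By Lemma \ref{l:deg} (i), we may shrink again and assume that $D\ell\ne0$.

Write $c_{x_iyy}=\ell\otimes m_i+m_i\otimes\ell$. For a fixed vector $w\in\ell(x)^\perp$, put $\gamma_i:=\partial_i\ell(x)\cdot w$. The vector $\gamma$ is nonzero for generic $w$. The symmetry of $c_{x_ix_jyy}[w,w]$ in $i,j$ gives
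\begin{equation}\label{e:sym}
\gamma_j\,(m_i\cdot w)=\gamma_i\,(m_j\cdot w).
\end{equation}
The $m_i$ are not identically parallel to $\ell$. Otherwise $c_{x_iyy}=a_i\,\ell\otimes\ell$, and the symmetry of $c_{x_ix_jyy}[w,\ell]$ gives $a_i\gamma_j=a_j\gamma_i$. As $\gamma$ does not depend on $y$, the map $c_x(x,\cdot)$ would not be full.

Fix a point $x$ at which some $m_i(x,\cdot)$ is not parallel to $\ell(x)$, and translate it to $0$. Write $\ell:=\ell(0)$ and $F:=c_x(0,\cdot)$. Subtracting from $c$ a function affine in $y$, we assume that $F(0)=0$ and $DF(0)=0$. Since $F$ is affine on the level sets of $\ell$, we have $F(y)=M(\ell\cdot y)\,y$ for an analytic matrix function $M$ with $M(0)=0$. By \eqref{e:sym}, for generic $w\in\ell^\perp$,
\[
DF(y)w=M(s)w=\theta(s)\,\gamma,\qquad s=\ell\cdot y,
\]
where $\gamma\ne0$ and $\theta$ is a nonconstant analytic function, both depending on $w$.

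\step{2} \emph{Choice of a chord.} For generic $s$, the matrix $M(s)$ has rank at least two. Otherwise its range would be contained in $\R\gamma$, and $F$ would not be full. A $3\times3$ matrix of rank at least two defines a nondegenerate bilinear form on a generic plane. Indeed, the determinant of this form on the plane with unit normal $n$ is $n\cdot\operatorname{adj}(M)n$, and the adjugate, having rank $1$ or $3$, is not antisymmetric. We may therefore fix $w$ as in Step 1 such that $M(s)$ is nondegenerate on $V:=\spn(w,e)$, for generic $(e,s)$ with $\ell\cdot e=1$.

The map $F$ induces a full map from $\R^3/\R w$ to $\R^3/\R\gamma$, to which we apply Lemma \ref{l:gen} with $d=2$. We obtain, for generic $(e,s,s')$ with $ss'<0$, points $y_1:=se$ and $y_2:=s'e$ with the following properties. First, $\theta(s)\ne\theta(s')$. Second, for $\{i,j\}=\{1,2\}$, the vectors $\gamma$ and $R(y_i,y_j)$ are independent, with a common normal $\xi_i$. Third, the forms $l_{ij}=\xi_j\cdot(DF(y_j)-DF(y_i))$ are nonzero.

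We may also assume that $\xi_1,\xi_2\notin V$. Indeed, by nondegeneracy on $V$, the space $V\cap\gamma^\perp$ is a line $\R\xi_V$, and $\xi_V\cdot M(s)e$ is not identically zero. So $s\mapsto\xi_V\cdot F(se)$ is not affine, and generically $\xi_V\cdot R(y_i,y_j)\ne0$.

Put $\omega:=\det(w,e,\cdot)$, and normalize $\omega(\xi_i)=1$. We claim that, after possibly exchanging $y_1$ and $y_2$, there is a vector $n$ with
\[
\omega(n)=1,\qquad\ell\cdot n\ne0,\qquad\kappa:=l_{12}(n)>0 .
\]
This is clear if $l_{12}$ does not vanish on $V$. If it does, it is a nonzero multiple of $\omega$. Then $\xi_1=\xi_2$ by (c), so $l_{21}=-l_{12}$, and one of the two orderings works. We write $\xi:=\xi_2$.

\step{3} \emph{Contact along a segment.} Put $o:=y_1-w$, and define affine coordinates $(a,b,\pi)$ by
\[
y=o+a\,w+b\,n+\pi\,(y_2-o).
\]
For $x$ near $0$, let $\vartheta(x):=-\ell(x)\cdot w/\ell(x)\cdot n$ and $w(x):=w+\vartheta(x)n$. Then $w(x)\perp\ell(x)$, $\vartheta(0)=0$, and $\nabla\vartheta(0)$ is a nonzero multiple of $\gamma$. Define the segment $L(x):=\{o+a\,w(x):\frac12\le a\le\frac32\}$ and the function
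\[
W^0(x,y):=\big[c(x,y)-c(x,o)-c_y(x,o)\cdot(aw+bn)\big]+\Lambda\big(b\,\vartheta(x)-\tfrac12a\,\vartheta(x)^2\big).
\]
It differs from $c$ by a function affine in $y$.

Let $y\in L(x)$. The map $c_x(x',\cdot)$ is affine on $o+\R w(x')$. So the gradient of the bracket in its first variable vanishes on the whole level set $\{\vartheta=\vartheta(x)\}$. Take $\vartheta$ as a coordinate near $0$. From $x$ to $x'$, the bracket then increases by at most $C(\vartheta(x')-\vartheta(x))^2$, for a constant $C$ independent of $\Lambda$. Since $b=a\vartheta(x)$, the last term decreases by $\frac12\Lambda a(\vartheta(x')-\vartheta(x))^2$. We fix $\Lambda:=4C$, so that
\begin{equation}\label{e:seg}
W^0(x',y)\le W^0(x,y)\qquad\text{for }x,x'\text{ near }0\text{ and }y\in L(x).
\end{equation}
The segments lie in $\{\pi=0\}$. Hence \eqref{e:seg} also holds for $W:=W^0-\chi(x)\pi(y)$, whatever the function $\chi$.

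\step{4} \emph{Contact at an opposite vertex.} We look for $\chi$ and for a point $T(x)$ near $y_2$ such that $W_x(x,T(x))=0$ and such that $x$, $L(x)$ and $T(x)$ are coplanar. These conditions read $\nabla\chi(x)=\mathcal G(x,T(x))$ and $\Omega(x,T(x))=0$, where
\[
\mathcal G(x,y):=\frac{W_x^0(x,y)}{\pi(y)},\qquad\Omega(x,y):=\det\big(w(x),\,x-o,\,y-o\big).
\]
Put $p_0:=\mathcal G(0,y_2)$. The matrix $J:=\mathcal G_y(0,y_2)$ is the differential at $y_2$ of $W^0_x(0,\cdot)-p_0\pi=F-A$. Here $A$ is affine, it agrees with $F$ on $y_1+\R w$ and at $y_2$, and $DA\,n=DF(o)n-\Lambda\nabla\vartheta(0)$. Also $DF(o)=DF(y_1)$ modulo $\gamma$. Therefore
\[
Jw=\big(\theta(s')-\theta(s)\big)\gamma,\qquad J(y_1-y_2)=-R(y_2,y_1),\qquad\xi\cdot Jn=\kappa .
\]
So $J$ is invertible, and $\xi\cdot J=\kappa\,\omega$. Next, $-o=w-se$, $y_2-o=w+(s'-s)e$ and $\xi\cdot\nabla\vartheta(0)=0$. Hence, at $(0,y_2)$,
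\[
\Omega=0,\qquad\Omega_y=-s\,\omega,\qquad\Omega_x\cdot\xi=s-s' .
\]
Let $Y(x,\cdot)$ be the local inverse of $\mathcal G(x,\cdot)$. We must solve the Hamilton--Jacobi equation
\[
\Omega\big(x,Y(x,\nabla\chi(x))\big)=0 .
\]
At $(0,p_0)$, the derivative of the left-hand side in the variable $\nabla\chi$ is $-s\,\omega J^{-1}=-s\,\xi/\kappa$. This vector is transversal to $V$. By the method of characteristics \cite[Section 3.2]{Evans}, for each $N>0$ there is a smooth solution near $0$ with $\nabla\chi(0)=p_0$ and $\chi(x)=p_0\cdot x+\frac N2|x|^2$ on $V$. We set $T(x):=Y(x,\nabla\chi(x))$.

It remains to make these critical points maxima. Let $H:=-W_{xx}(0,y_2)$. Differentiating $W_x(x,T(x))=0$ and $\Omega(x,T(x))=0$ at $0$ gives $H=J\,DT(0)$ and $\omega\circ DT(0)=\Omega_x/s$. Consequently,
\[
H[\xi,\cdot]=\frac\kappa s\,\Omega_x,\qquad H[\xi,\xi]=\kappa\,\frac{s-s'}{s}>0 .
\]
These quantities do not depend on $N$, whereas $H=N\,\mathrm{Id}-W^0_{xx}(0,y_2)$ on $V\times V$. As $\R^3=V\oplus\R\xi$, the form $H$ is positive definite for large $N$. Then $W(\cdot,y)$ is concave near $0$ for all $y$ near $y_2$, so that
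\begin{equation}\label{e:vertex}
W(x',T(x))\le W(x,T(x))\qquad\text{for }x,x'\text{ near }0.
\end{equation}

The origin lies in the relative interior of the triangle spanned by $L(0)$ and $y_2$. By continuity and coplanarity, every $x$ near $0$ lies in the relative interior of the triangle spanned by $L(x)$ and $T(x)$. In view of \eqref{e:seg} and \eqref{e:vertex}, Lemma \ref{l:verif} applies to $T$ and to the maps $o+a_jw(x)$, for any finite set of values $a_j\in[\frac12,\frac32]$ containing both endpoints.
\end{proof}

\subsection{Proof of Theorem \ref{t:high}}\label{ss:phigh}

Suppose that $c$ does not split into $d+2$ points. By Lemma \ref{l:deg}, the map $c_x(x,\cdot)$ is full for generic $x$. By Lemma \ref{l:reg} with $\tau(x')=x'-x$, the map $c_x(x,x+\cdot)$ satisfies \eqref{H} for every $x$. The set of $x$ for which $c_x(x,\cdot)$ is ruled is closed, and it has empty interior by Proposition \ref{p:ruled}. So the second alternative of Theorem \ref{t:geo} holds for generic $x$, and $d=3$.

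Put $G_i:=c_{x_iyy}$. These three forms have a nontrivial common kernel on a dense set of $(x,y)$, hence everywhere, and they are linearly independent near some $(x_0,y_0)$. There, the kernel is a line spanned by an analytic vector field $w(x,y)$, and the $G_i$ span the quadratic forms on $\R^3/\R w$. Differentiating $G_iw=0$ in $x_j$, and using the symmetry of $c_{x_ix_jyy}$, we get
\[
G_i\,\partial_{x_j}w=G_j\,\partial_{x_i}w .
\]
At any given point, a linear change of the variable $x$ makes $G_i=m_i\otimes m_i$, with pairwise independent $m_1,m_2,m_3\in w^\perp$. The last identity then gives $m_i\cdot\partial_{x_j}w=0$ for $i\ne j$, so that $\partial_{x_j}w\in\R w$. Thus the line $\R w(x,y)$ does not depend on $x$.

By Lemma \ref{l:class} (ii), $c_x(x,\cdot)$ is affine on the fixed line $y_0+\R w(x_0,y_0)$ for all $x$ near $x_0$. By Lemma \ref{l:deg} (i), $c$ splits into $d+2$ points, which is the required contradiction. \qed

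\begin{thebibliography}{99}
\bibitem{BHP} M. Beiglb\"ock, P. Henry-Labord\`ere and F. Penkner. Model-independent bounds for option prices: a mass transport approach. \emph{Finance Stoch.} 17, 2013.
\bibitem{BJ} M. Beiglb\"ock and N. Juillet. On a problem of optimal transport under marginal martingale constraints. \emph{Ann. Probab.} 44, 2016.
\bibitem{Brenier} Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44, 1991.
\bibitem{DM} H. De March. Local structure of multi-dimensional martingale optimal transport. arXiv:1805.09469, 2018.
\bibitem{EH} D. Eisenbud and J. Harris. On varieties of minimal degree (a centennial account). \emph{Proc. Sympos. Pure Math.} 46, 1987.
\bibitem{Evans} L. C. Evans. \emph{Partial Differential Equations}. Second edition, AMS, 2010.
\bibitem{GHT} A. Galichon, P. Henry-Labord\`ere and N. Touzi. A stochastic control approach to no-arbitrage bounds given marginals, with an application to lookback options. \emph{Ann. Appl. Probab.} 24, 2014.
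\bibitem{GM} W. Gangbo and R. J. McCann. The geometry of optimal transportation. \emph{Acta Math.} 177, 1996.
\bibitem{GKL} N. Ghoussoub, Y.-H. Kim and T. Lim. Structure of optimal martingale transport plans in general dimensions. \emph{Ann. Probab.} 47, 2019. Statements are numbered as in arXiv:1508.01806.
\bibitem{HT} P. Henry-Labord\`ere and N. Touzi. An explicit martingale version of the one-dimensional Brenier theorem. \emph{Finance Stoch.} 20, 2016.
\bibitem{Kechris} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{Lim1} T. Lim. Optimal martingale transport between radially symmetric marginals in general dimensions. arXiv:1412.3530.
\bibitem{Lim2} T. Lim. Multi-martingale optimal transport. arXiv:1611.01496.
\bibitem{RSW} K. Ranestad, A. Seigal and K. Wang. A real generalized trisecant trichotomy. arXiv:2409.01356.
\bibitem{Strassen} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 1965.
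\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{thebibliography}

\end{document}
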